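# How Much Can Pooling Improve on Realized Variance? Sharp Limits for Gaussian Returns without Microstructure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling intraday returns with similar variances has been proposed as a way to improve on realized variance. This paper determines how large the improvement in mean squared error can be when the $n$ returns are independent zero-mean Gaussian with arbitrary variances and there is no microstructure noise. Let $m$ be the largest intraday variance and $N=\sum_i\sigma_i^4/m^2$. As $N\to\infty$, an estimator that is never worse than realized variance can remove at most a fraction $(2/\pi+o(1))\sqrt{\log N/N}$ of its mean squared error. Permutation invariant estimators tuned to the volatility path attain this constant whenever a positive share of the variances lies near the largest, as it does under continuous volatility. A gain that holds at all paths is smaller and cannot exceed $4m^2$. Subtracting the largest squared return, divided by a constant asymptotic to $\log n$, improves on realized variance at every path and sample size. Under the same condition it attains $4m^2$ asymptotically.

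Key words: admissibility, Hardy inequality, pooling, realized variance, shrinkage

## 1 Introduction

Realized variance (RV) is the benchmark measure of daily variance when prices are free of microstructure noise (Barndorff-Nielsen & Shephard 2002, Andersen et al. 2003). It is unbiased whatever the intraday pattern of volatility, but it estimates each intraday variance from a single squared return.

Griffin, Liu & Maheu (2019) argue that this leaves room for shrinkage. They cluster returns with a Dirichlet process mixture and add up the pooled variance estimates. Their estimator is invariant to permutations of the returns, and it has a lower mean squared error (MSE) than RV in most of their simulations without noise. They also give a consistency result. How much this or any other form of shrinkage can gain is left open.

Existing theory goes part of the way. RV is efficient to first order (Clément et al. 2013, Renault et al. 2017), and Tierney & Lambert (1984) give related efficiency results for mixture models. Such results concern regular estimators and do not measure the smaller gains that remain possible. Mykland & Zhang (2009) pool over blocks of consecutive returns, and Ghysels et al. (2023) pool across days. Berger (1980) improves on the usual estimators of several scale parameters, but an improvement in the sum of the squared errors need not reduce the squared error of the sum. The elementary result for the sum is that $nRV/(n+2)$ dominates RV.

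This paper gives two sharp limits in the no-noise Gaussian model of Griffin, Liu & Maheu, with zero mean and conditional on the volatility path. Both depend on the largest intraday variance $m$, and both hold for estimators of any form.

The first limit concerns gains that persist as the volatility path changes. The best such gain in MSE is $4m^2$. We show that RV minus a small multiple of the largest squared return dominates RV in every finite sample. It attains $4m^2$ asymptotically when a positive share of the variances lies near $m$. For a nonconstant continuous volatility path, this is strictly more than $nRV/(n+2)$ gains.

The second limit concerns the gain at one path, such as a path favoured by the prior. Among estimators that are never worse than RV, the largest relative gain is asymptotic to

$$\frac{2}{\pi}\sqrt{\frac{\log N}{N}},\qquad N=\frac{\sum_i\sigma_i^4}{m^2}.$$

The upper bound holds whenever $N\to\infty$. The matching construction needs the condition above on the variances near $m$. It is permutation invariant, so ignoring the time order of the returns costs nothing at this order. The upper bound extends to estimators that are sometimes worse than RV. To our knowledge both limits, and the estimators attaining them, are new.

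Several of the tools are classical. Turning the information inequality into a differential inequality for the bias is due to Hodges & Lehmann (1951). The link between risk improvements and differential operators comes from Brown (1971), Levit (1980) and Ghosh & Sinha (1981). Doing well at one point subject to a bound on the risk elsewhere was studied by Hodges & Lehmann (1952), Bickel (1983) and Brown & Low (1996). The factor $1/\pi$ comes from Fejér's extremal problem for non-negative band-limited functions (see Boas & Kac 1945). The main new difficulty is that an attaining estimator must remain no worse than RV over all $n$ unknown variances.

Section 2 sets out the model and the comparison criteria. The two limits are given in Sections 3 and 4. Section 5 looks at five-minute returns and Section 6 concludes. Proofs are collected in the appendix.

## 2 Gains from Shrinkage

### 2.1 Model of Intraday Returns

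We consider one day and drop the day index. The returns are

$$r_i=\sigma_i z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n.\tag{1}$$

The path $\theta=(\theta_1,\dots,\theta_n)$, with $\theta_i=\sigma_i^2$, is an arbitrary point of $(0,\infty)^n$. Stochastic volatility that is independent of the $z_i$ is covered by conditioning. Define

$$V=\sum_i\theta_i,\qquad Q=\sum_i\theta_i^2,\qquad m=\max_i\theta_i,\qquad N=Q/m^2.$$

The target is the ex-post variance $V$. The number $N\in[1,n]$ is an effective sample size and equals $n$ under constant volatility.

A sequence of paths is **regular** if, for every $\epsilon>0$,

$$\liminf_{n\to\infty}\ \frac1n\,\#\{i:\theta_i\ge(1-\epsilon)m\}>0.\tag{2}$$

This holds when the $\theta_i$ are the integrals of a positive continuous spot variance over an equally spaced grid. It also holds almost surely when the $n\theta_i$ are i.i.d. from a bounded distribution. For a regular sequence $N$ is of order $n$.

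### 2.2 Comparison Criteria

The MSE of $RV=\sum_ir_i^2$ is $2Q$. The gain of an estimator $\hat V$ is

$$\Delta(\hat V,\theta)=2Q-E_\theta(\hat V-V)^2.$$

Estimators are assumed to have finite MSE at every path. They may use independent auxiliary data whose law does not depend on $\theta$, such as returns from other days with those days' variances held fixed.

We say that $\hat V$ is **never worse than RV** if $\Delta(\hat V,\theta)\ge0$ for all $\theta\in(0,\infty)^n$. Let $\mathcal G(\theta)$ be the supremum of the relative gain $\Delta(\hat V,\theta)/(2Q)$ over such estimators. Let $\mathcal G^{\rm sym}(\theta)$ be the supremum over those that are also permutation invariant.

### 2.3 Rays of Volatility Paths

The limits come from shifting all $n$ precisions by the same amount. The **ray** through $\theta$ is the family $\theta(t)$, $t>0$, given by

$$\frac1{\theta_i(t)}=\frac1{\theta_i}+\frac{t-1}{m}.\tag{3}$$

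Thus $\theta(1)=\theta$, and the largest variance of $\theta(t)$ is $m(t)=m/t$. Along a ray the model is an exponential family with sufficient statistic RV. The ray ends at $t=0$, where the largest variance becomes infinite. The distance to this endpoint controls what shrinkage can gain, which explains the role of $m$.

## 3 The Gain That Can Be Sustained

### 3.1 A Finite Sample Limit

**Theorem 1.** *For every $n$, $\theta$ and $\hat V$, and every Lipschitz function $\psi$ with compact support,*

$$\int\left\{\frac{\Delta(\hat V,\theta(e^u))}{m(e^u)^2}-4\right\}\psi(u)^2\,du\le16\int\psi'(u)^2\,du.\tag{4}$$

*In particular, any segment of a ray on which $m(t)$ varies by a factor $e^{\ell}$ contains a path with $\Delta\le(4+16\pi^2/\ell^2)\,m(t)^2$.*

The constant 4 corresponds to the best constant in Hardy's inequality. The bound applies to every ray, so it also holds if attention is confined to strongly heteroskedastic segments.

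### 3.2 An Estimator That Attains the Limit

Let $M=\max_ir_i^2$ and $\nu_n=E\max_{i\le n}z_i^4$, and define

$$K_n=\inf_b\ \frac{b}{1-nE[z_1^2(z_1^2-b)_+]/\nu_n},$$

where the infimum is over the $b>0$ that make the denominator positive. Our estimator is

$$\tilde V=RV-\frac{2}{K_n}\max_ir_i^2.\tag{5}$$

It is scale equivariant, permutation invariant and free of tuning parameters.

**Theorem 2.** *We have $K_n\ge3$ and $K_n\sim2\log n$. For every $n$ and $\theta$,*

$$\frac{12\,m^2}{K_n^2}\le\frac{4E_\theta M^2}{K_n^2}\le\Delta(\tilde V,\theta)\le4m^2.\tag{6}$$

*Along every regular sequence, $\Delta(\tilde V,\theta)/m^2\to4$.*

Since $K_n\ge3$, we have $\tilde V\ge RV/3$, so the estimator is positive. The next result is a form of second-order admissibility.

**Corollary 1.** *Take any sequence of paths and any estimators $\hat V_n$ that are never worse than RV. Let $\gamma(t)=\liminf_n\Delta(\hat V_n,\theta(t))/m(t)^2$. If $\gamma(t)\ge4$ for all $t>0$, then $\gamma(t)=4$ for almost all $t$. If the sequence is regular, then $\tilde V$ has $\gamma(t)=4$ for all $t$.*

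For comparison, the gain of $nRV/(n+2)$ is

$$\frac{4\{(2n+2)Q-V^2\}}{(n+2)^2}\le4m^2-4(m-V/n)^2+O(m^2/n).$$

Proportional shrinkage therefore falls short of the limit whenever the average variance stays below the largest by a fixed factor.

## 4 The Gain at a Single Path

### 4.1 An Upper Bound

An estimator can gain more than $4m^2$ at one path by gaining less along the rest of the ray. The next result limits this trade. It allows the estimator to be worse than RV by a proportion $\zeta$.

**Theorem 3.** *Let $\zeta\ge0$. Suppose that the MSE of $\hat V$ is at most $1+\zeta$ times that of RV at every point of the ray through $\theta$.*

*(a) The bias satisfies $-4m-\sqrt{2\zeta Q}\le E_\theta\hat V-V\le\sqrt{2\zeta Q}$.*

*(b) Put $\varepsilon=\sqrt{8/N}+2\sqrt\zeta$ and $L=\log(1/\varepsilon)$. There is a universal $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$,*

$$\frac{\Delta(\hat V,\theta)}{2Q}\le\frac{\varepsilon}{\pi}\sqrt{L+5\log L}.\tag{7}$$

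With $\zeta=0$, part (a) shows that an estimator that is never worse than RV cannot be biased upward, and that its downward bias is at most $4m$. Part (b) also prices larger improvements. A fixed relative gain $\gamma$ at paths with $N\to\infty$ forces a relative loss of order at least $\gamma^2/\log(e/\gamma)$ elsewhere on the ray.

### 4.2 Attaining the Bound

**Theorem 4.** *(a) For every $n$ and $\theta$, $\mathcal G(\theta)\ge0.14/\sqrt N$.*

*(b) Along every regular sequence,*

$$\mathcal G(\theta)\sim\mathcal G^{\rm sym}(\theta)\sim\frac2\pi\sqrt{\frac{\log N}{N}}.$$

Theorems 3 and 4(a) show that $\mathcal G(\theta)\to0$ if and only if $N\to\infty$. A fixed share of the MSE can be removed at no cost exactly when one intraday interval carries a fixed share of the quarticity.

The estimator in part (b) is tuned to the target path, which plays the role of a prior guess. It is never worse than RV, however wrong the guess. Its bias passes from about $0$ to about $-4m$ as $V$ crosses the guessed value, and the gain is proportional to the slope of this passage. A simple switch spreads the passage over about one standard error of RV. An oscillating correction compresses it by a factor of order $\sqrt{\log N}$ while keeping the bias monotone. Theorem 3 shows that it cannot be compressed further.

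## 5 Five-minute Returns

A 6.5 hour day has $n=78$ five-minute returns. Under constant volatility, $nRV/(n+2)$ removes 2.5% of the MSE. Now suppose that a guess $V_0$ is available, and consider

$$\hat V=\begin{cases}\dfrac{n-2}{n+2}\,RV&\text{if }\dfrac{n}{n+2}\,RV>V_0,\\[2mm] RV&\text{otherwise.}\end{cases}\tag{8}$$

Section 7.1 shows that (8) is never worse than RV. If volatility is constant and the guess is exact, its relative gain is $8nf_{n+2}(n+2)/(n+2)$, where $f_k$ is the $\chi^2_k$ density. This is 24.5% for $n=78$. The leading term in Theorem 4(b) is 15% here, so that term should not be read as a finite sample bound.

In their GARCH design without noise, Griffin, Liu & Maheu (2019, Table 2) report MSE reductions of about 7.7% at five minutes and 0.6% at ten seconds. These are averages over a persistent volatility process, obtained with a prior calibrated on adjacent days. They are compatible with our results, which allow sizeable gains near a good guess. Theorem 1 shows that gains of this size cannot persist along the whole ray through a constant path, where the relative limit is $2/n$.

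## 6 Conclusion

This paper finds how far shrinkage can improve on realized variance for independent zero-mean Gaussian returns. Along regular sequences the best sustained gain is $4m^2$. The best relative gain at a single path, with no loss elsewhere, is asymptotic to $(2/\pi)\sqrt{\log N/N}$. Permutation invariant estimators attain both.

Theorems 1 and 3 carry over to any larger model that contains (1). We have not shown that the attaining estimators dominate RV under leverage, a nonzero mean or microstructure noise. For sequences that are not regular, Theorems 3 and 4(a) determine $\mathcal G$ only up to a factor of order $\sqrt{\log N}$.

## 7 Appendix

### 7.1 Switching between Estimators

Write $S=RV$, $y_i=r_i^2$ and $v=2Q$. The gain of $\hat V=S-g$ is

$$\Delta[g]=2E[(S-V)g]-Eg^2,\tag{9}$$

which is concave in $g$.

**Lemma 1.** *Let $g_0\ge0$ satisfy $\Delta[g_0]\ge0$ at every path, and let $U=S-g_0/2$. If $h:\mathbb R\to[0,1]$ is nondecreasing, then at every path*

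$$\Delta[g_0h(U)]\ge2E\big[g_0\{h(U)-h(V)\}(U-V)\big]\ge0.$$

*Proof.* Since $h^2\le h$, (9) gives $\Delta[g_0h(U)]\ge2E[g_0h(U)(U-V)]$. Subtract $h(V)\Delta[g_0]=2h(V)E[g_0(U-V)]\ge0$. The remaining integrand is non-negative because $h$ is monotone. ∎

For (8), take $g_0=4S/(n+2)$ and $h=1_{(V_0,\infty)}$. Then $\Delta[g_0]=16(nQ-V^2)/(n+2)^2\ge0$, so the lemma applies. At $\theta=(1,\dots,1)$ with $V_0=n$, the gain is

$$2E[g_0(U-V)_+]=\frac{8n^2}{(n+2)^2}E(\chi^2_{n+2}-n-2)_+.$$

The formula in Section 5 follows from $E(\chi^2_k-k)_+=2kf_k(k)$.

### 7.2 Proof of Theorem 1

Rescale so that $m=1/2$. Then $\theta_i(t)=1/\{2(t+d_i)\}$ with $d_i\ge0$, and $m(t)=1/(2t)$. The variance $v(t)$ of $S$ is decreasing in $t$, while $t^2v(t)$ is nondecreasing.

The density of the returns is proportional to $e^{-tS}$ times a function free of $t$. Hence $\beta(t)=E_tg$ extends analytically to the right half-plane, and $\beta'(t)=-\mathrm{Cov}_t(S,g)$. Writing $\Delta(t)$ for the gain at $\theta(t)$, (9) becomes

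$$-2\beta'(t)=\Delta(t)+E_tg^2\ge\Delta(t)+\beta(t)^2.\tag{10}$$

For a Lipschitz $\varphi$ with compact support in $(0,\infty)$, integration by parts gives

$$\int\Delta\varphi^2\,dt\le\int(4\beta\varphi\varphi'-\beta^2\varphi^2)\,dt\le4\int\varphi'^2\,dt.$$

Take $\varphi(t)=\sqrt t\,\psi(\log t)$. The left side becomes $\int\{\Delta/(4m(e^u)^2)\}\psi^2\,du$ and the right side becomes $\int(\psi^2+4\psi'^2)\,du$. This is (4). For the last statement, let $\psi$ be one arch of a sine function on an interval of length $\ell$. ∎

### 7.3 Proof of Theorem 2 and Corollary 1

Let $I$ be the index of the largest squared return. Gaussian integration by parts (Stein 1981) gives $E[(y_i-\theta_i)M]=2\theta_iE[y_i1\{I=i\}]$. Therefore

$$\Delta[cM]=4cE[\theta_IM]-c^2EM^2.\tag{11}$$

For $b>0$ we have $M^2\le b\,\theta_IM+\sum_i\theta_i^2z_i^2(z_i^2-b)_+$, so

$$EM^2\le bE[\theta_IM]+Q\,E[z_1^2(z_1^2-b)_+].$$

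Also $EM^2=E\max_i\theta_i^2z_i^4$ is a convex symmetric function of $(\theta_1^2,\dots,\theta_n^2)$. Averaging over permutations gives $EM^2\ge\nu_nQ/n$. Combining these two bounds,

$$EM^2\le K_nE[\theta_IM],\qquad\text{and so}\qquad\Delta[cM]\ge(4c/K_n-c^2)EM^2\quad\text{for }c\ge0.\tag{12}$$

Taking $c=2/K_n$ and using $EM^2\ge3m^2$ proves the lower bounds in (6). The upper bound follows from (11), since $4\theta_Ix-x^2\le4m^2$ for all $x$.

Letting $\theta\to(1,0,\dots,0)$ in (12) gives $K_n\ge3$. Taking $\theta=(1,\dots,1)$ gives $K_n\ge E\max_iz_i^2\sim2\log n$. With $b=2\log n$ we have $nE[z_1^2(z_1^2-b)_+]=O(\log^{3/2}n)$, while $\nu_n\ge(4-o(1))\log^2n$. Thus $K_n\sim2\log n$.

Under (2), $EM\ge(1-\epsilon-o(1))\,2m\log n$ for each $\epsilon>0$. Then (6) gives $\Delta/m^2\to4$.

For the corollary, the gains are non-negative, so Fatou's lemma applies to (4). With $\psi(u)=(1-|u|/\ell)_+$ it yields

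$$\int\{\gamma(e^u)-4\}\psi(u)^2\,du\le32/\ell.$$

Let $\ell\to\infty$ and use monotone convergence. Finally, $\theta_i(t)/m(t)=t/(t-1+m/\theta_i)$, so regularity is preserved for each fixed $t$. ∎

### 7.4 Proof of Theorem 3

We keep the scaling and notation of Section 7.2, with $v=v(1)$. By assumption $\Delta(t)\ge-\zeta v(t)$ for all $t>0$.

*Part (a).* Fix $t_1>0$ and put $v_1=v(t_1)$. For $t\ge t_1$, (10) gives $\beta'\le-(\beta^2-\zeta v_1)/2$. If $\beta(t_1)<-\sqrt{\zeta v_1}$, then $\beta$ reaches $-\infty$ at a finite $t$, which is impossible.

For $t=t_1e^{-s}\le t_1$, let $u(s)=t\beta(t)$. Since $t^2v(t)\le t_1^2v_1$, (10) gives

$$u'(s)\ge\tfrac12\{(u-1)^2-1-\zeta t_1^2v_1\}.$$

If $u(0)>1+(1+\zeta t_1^2v_1)^{1/2}$, then $u$ explodes at a finite $s$, which is also impossible. Hence, for all $t>0$,

$$-\sqrt{\zeta v(t)}\le\beta(t)\le2/t+\sqrt{\zeta v(t)}.\tag{13}$$

The bias at $\theta$ is $-\beta(1)$ and $4m=2$, which proves (a).

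*Part (b).* Constants in this part are universal, and $\varepsilon=2/\sqrt v+2\sqrt\zeta$ is small. Put $B=\sqrt{L+4\log L}$ and $\ell=2\pi/B$. Choose $R\in[L^2,L^2+\ell]$ such that $R/\ell-1/2$ is an integer, and let

$$\lambda=(1-\varepsilon R/2)^{-2}=1+O(\varepsilon L^2).$$

For $|x|\le R$, the point $t=1+x/\sqrt v$ satisfies $t\ge\lambda^{-1/2}$ and $v(t)\le\lambda v$. Define the analytic function

$$\kappa(w)=-\beta'(1+w/\sqrt v)/v+\zeta\lambda/2.$$

By (10), (13) and $\zeta\le\varepsilon^2/4$,

$$\frac{\Delta(1)}v\le2\kappa(0),\qquad 0\le\frac{E_tg^2}{v}\le2\kappa(x),\qquad\int_{-R}^R\kappa(x)\,dx\le\varepsilon\{1+O(\varepsilon L^2)\}.\tag{14}$$

We next bound $\kappa$ off the real axis. For real $\omega$, differentiation of the ratio of Laplace transforms that defines $\beta$ gives

$$-\beta'(t+i\omega)=\frac{E_t[g\,(S-V_\omega)e^{-i\omega S}]}{E_te^{-i\omega S}},\qquad V_\omega=\sum_j\frac{\theta_j(t)}{1+2i\omega\theta_j(t)}.$$

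Here $|V_\omega-E_tS|\le|\omega|v(t)$, and

$$|E_te^{-i\omega S}|=\prod_j\{1+4\omega^2\theta_j(t)^2\}^{-1/4}\ge e^{-\omega^2v(t)/2}.$$

The Cauchy–Schwarz inequality and (14) then give, for $|x|\le R$ and real $y$,

$$|\kappa(x+iy)|\le\sqrt{2\kappa(x)\lambda(1+\lambda y^2)}\;e^{\lambda y^2/2}+\varepsilon^2.\tag{15}$$

Taking $y=0$ shows that $\kappa(x)\le C$ on $[-R,R]$.

Now let $f(w)=\kappa(w)e^{-w^2/L^2}$. Let $C_+$ and $C_-$ be the upper and lower halves of the boundary of the rectangle $|\mathrm{Re}\,w|\le R$, $|\mathrm{Im}\,w|\le B$, each traversed from $-R$ to $R$. The residue theorem gives the error formula for the trapezoidal rule (see Trefethen & Weideman 2014):

$$\ell\sum_{|j\ell|<R}f(j\ell)-\int_{-R}^Rf(x)\,dx=\int_{C_+}\frac{f(w)\,dw}{e^{-iBw}-1}+\int_{C_-}\frac{f(w)\,dw}{e^{iBw}-1}.$$

On the vertical sides the denominators have modulus at least 1. By (15), these sides contribute $O(B^2e^{B^2/2}e^{-L^2})=O(\varepsilon/L)$.

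On the horizontal sides the denominators have modulus at least $e^{B^2}-1$. By (14) and the Cauchy–Schwarz inequality, $\int_{-R}^R\sqrt{\kappa(x)}\,e^{-x^2/L^2}dx\le C\sqrt{\varepsilon L}$. Since $e^{-B^2/2}=\sqrt\varepsilon/L^2$, these sides contribute

$$O\big(Be^{-B^2/2}\sqrt{\varepsilon L}+\varepsilon^2\big)=O(\varepsilon/L).$$

On $[-R,R]$ we have $0\le f\le\kappa$. Keeping only the term $j=0$ of the sum gives $\ell\kappa(0)\le\varepsilon(1+C/L)$. Therefore

$$\Delta(1)/v\le\frac{\varepsilon B}{\pi}(1+C/L),$$

which implies (7) for small $\varepsilon$. ∎

### 7.5 Proof of Theorem 4

#### 7.5.1 Part (a)

Label the returns so that the target path has $\theta_1=m$. The choice $g_0=4y_1/3$ has $\Delta[g_0]=0$ at every path. Apply Lemma 1 with $h$ the indicator of values above the target's $V$. The resulting estimator is never worse than RV, and its gain at the target is at least

$$\tfrac83E\big[y_1(S-\tfrac23y_1-V)_+\big]=\tfrac83m\,ED_+,\qquad D=\tfrac m3(\chi^2_3-3)+\sum_{i>1}(y_i-\theta_i).$$

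The equality holds because weighting a $\chi^2_1$ law by its argument gives a $\chi^2_3$ law. The variable $D$ has mean zero, variance at least $v/3$ and kurtosis at most 15. Hölder's inequality gives $2ED_+=E|D|\ge\sqrt{v/45}$. The relative gain is thus at least $4/(3\sqrt{90N})>0.14/\sqrt N$.

#### 7.5.2 Construction for Part (b)

Theorem 3 with $\zeta=0$ gives the upper bound, so it remains to construct a permutation invariant estimator. Denote the target path by $\theta^0$ and its characteristics by $V_0$, $Q_0$, $v_0$ and $N_0$. Rescale so that $\max_i\theta^0_i=1$. Then $Q_0=N_0$ is of order $n$.

Fix $\eta\in(0,1/10)$. Constants and $o(1)$ terms below may depend on $\eta$ and on the target sequence. They do not depend on the path $\theta$ at which the gain is evaluated. Put

$$B^2=\tfrac12(1-\eta)\log n,\qquad W=\log n,\qquad\rho=(\log n)^{-2},\qquad A=n^{1/4-\eta/8}.$$

*The oscillating function.* Choose a smooth even real function $\psi$, supported in $(-1/2,1/2)$, with $\int\psi^2=1$ and $(\int\psi)^2\ge1-\eta$. Then

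$$k(x)=\frac1{2\pi}\Big(\int\psi(\xi)e^{i\xi x}d\xi\Big)^2$$

is an even probability density in the Schwartz class. Its Fourier transform is supported in $[-1,1]$, and $k(0)\ge(1-\eta)/(2\pi)$. Let $k^+(x)=Bk(Bx)$ and $k^-(x)=k(x/W)/W$, and define the real function

$$\Gamma(x)=\frac1{2\pi}\int_{-B}^B\frac{\hat k^+(\xi)-\hat k^-(\xi)}{i\xi}\,e^{(1-\rho)\xi^2/2}e^{i\xi x}\,d\xi.$$

The numerator vanishes at zero, so the factor multiplying $e^{i\xi x}$ is smooth with compact support. Each of its derivatives is bounded by $e^{B^2/2}=n^{(1-\eta)/4}$ times a constant and a power of $\log n$. Integration by parts gives

$$|\Gamma(x)|\le C_jA(1+|x|)^{-j}\quad\text{for every }j\ge0.\tag{16}$$

*The slow switch.* Define the density

$$q(x)=(1-\eta)k^-(x)+\frac{\eta W}{\pi(W^2+x^2)}.$$

It satisfies $|q'|\le Cq/W$, so

$$e^{-C|u|/W}\le q(x+u)/q(x)\le e^{C|u|/W}.\tag{17}$$

Let $h(s)=\int_{-\infty}^{(s-V_0)/\sqrt{v_0}}q(x)\,dx$.

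*The cutoff.* Let $\bar F$ be the $\chi^2_1$ survival function. By (2), there is a constant $T$ such that, for large $n$,

$$p_0:=\frac1n\sum_i\bar F(T/\theta_i^0)\ge8\bar F\{T/(1-\eta)\}.$$

Indeed, a positive share of the $\theta_i^0$ exceeds $1-\eta/2$, and $\bar F\{T/(1-\eta/2)\}/\bar F\{T/(1-\eta)\}\to\infty$ as $T\to\infty$. Put

$$\hat P=\frac1n\#\{i:y_i>T\},\qquad P=E\hat P,\qquad\hat Q=\frac13\sum_iy_i^2.$$

If $P\ge p_0/4$, then at least $np_0/8$ of the $\theta_i$ exceed $1-\eta$. Since $K_n\sim2\log n$, it follows that

$$\Pr\{M\ge(1-2\eta)K_n\}\to1\quad\text{uniformly over paths with }P\ge p_0/4.\tag{18}$$

Let $\chi_1$ equal 1 on $[1-\rho/2,2]$ and 0 outside $(1-\rho,3)$. Let $\chi_2$ equal 0 below $p_0/2$ and 1 above $3p_0/4$. Both are linear in between. Define

$$\chi=\chi_1(\hat Q/Q_0)\chi_2(\hat P),\qquad\bar\chi=\chi_1(Q/Q_0)\chi_2(P).$$

*The estimator.* With $X=(S-V_0)/\sqrt{v_0}$ and $\alpha=4(1-6\eta)$, let

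$$g_1=\frac{2M}{K_n},\qquad g_2=\frac{4M}{K_n}h(\tilde V),\qquad g_3=\alpha\chi\Gamma(X).$$

The estimator is $S-g$, where $g=\eta g_1+(1-2\eta)g_2+g_3$. It is permutation invariant.

#### 7.5.3 Gain at an Arbitrary Path

By concavity,

$$\Delta[g]\ge\eta\Delta[g_1]+(1-2\eta)\Delta[g_2]+J,\qquad J=2E[(S-V)g_3]-\eta^{-1}Eg_3^2.\tag{19}$$

Theorem 2 gives $\eta\Delta[g_1]\ge c\,m^2/\log^2n$ for some $c>0$. By (12), Lemma 1 applies with $g_0=4M/K_n$ and $U=\tilde V$, so $\Delta[g_2]\ge0$.

Write $X=d+Z$, where $d=(V-V_0)/\sqrt{v_0}$ and $Z=(S-V)/\sqrt{v_0}$. Let $\lambda=Q/Q_0=EZ^2$. For each $p\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\|S-V\|_p\le C_p\sqrt Q,\qquad\|\hat Q-Q\|_p\le C_pm\sqrt Q,\qquad\|\hat P-P\|_p\le C_pn^{-1/2}.\tag{20}$$

There are three cases.

**Case 1: $m>n^{2/5}$.** If $\lambda\le4$, then $\sqrt Q\le C\sqrt n$. If $\lambda>4$, then (20) gives $\Pr(\chi\ne0)\le Cm^2/Q$. In either event, (16) and the Cauchy–Schwarz inequality give

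$$|J|\le Cn^{1/4}(m+\sqrt n)=o(m^2/\log^2n).$$

So $\Delta[g]\ge0$ for large $n$.

**Case 2: $m\le n^{2/5}$, and $\lambda\notin[1/2,4]$ or $P<p_0/4$ or $|d|>n^{\eta/16}$.** We claim that $\|g_3\|_2\le Cm/n$.

If $\lambda\notin[1/2,4]$, then (20) gives

$$\Pr(\chi\ne0)\le C_p(m/\sqrt n)^p\le C_pm^2n^{-(p-2)/10}.$$

Otherwise $m^2\ge Q/n$ is bounded away from zero. If then $P<p_0/4$, we have $\Pr(\chi\ne0)\le C_pn^{-p/2}$. If instead $|d|>n^{\eta/16}$, either $|X|\ge|d|/2$, so that (16) applies, or $|Z|\ge|d|/2$, which has probability at most $C_pn^{-p\eta/16}$.

Taking $p$ and $j$ large proves the claim. Since $Q\le nm^2$, it follows that $|J|\le Cm^2/\sqrt n$. Again $\Delta[g]\ge0$ for large $n$.

**Case 3: $m\le n^{2/5}$, $\lambda\in[1/2,4]$, $P\ge p_0/4$ and $|d|\le n^{\eta/16}$.** Here $m$ is bounded away from zero.

We first bound $\Delta[g_2]$. By (18) and (20), the event

$$\mathcal E=\{(1-2\eta)K_n\le M\le n^{9/20},\ |Z|\le\sqrt W\}$$

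has probability $1-o(1)$, and $E[Z^2;\mathcal E]=\lambda-o(1)$. On $\mathcal E$ we have $(\tilde V-V)/\sqrt{v_0}=Z+o(1)$. The integrand in Lemma 1 is non-negative, so we may restrict it to $\mathcal E$. Using (17),

$$\Delta[g_2]\ge8(1-2\eta)(1-o(1))\,\lambda\sqrt{v_0}\,q(d).\tag{21}$$

We next bound $J$. By (20), $\|\chi-\bar\chi\|_2\le Cm/(\rho\sqrt n)$. With (16) this gives

$$J\ge2\alpha\bar\chi\sqrt{v_0}\,E[Z\Gamma(d+Z)]-C(Am/\rho+A^2).\tag{22}$$

Suppose that $\bar\chi>0$, so that $\lambda\ge1-\rho$. Let $\tau_j=\theta_j/\sqrt{v_0}$. Then $\sum_j2\tau_j^2=\lambda$ and $\tau_j\le Cm/\sqrt n\le Cn^{-1/10}$. Uniformly for $|\xi|\le B$,

$$E[Ze^{i\xi Z}]=i\xi\sum_j\frac{2\tau_j^2}{1-2i\xi\tau_j}\prod_l\frac{e^{-i\xi\tau_l}}{(1-2i\xi\tau_l)^{1/2}}=i\xi\lambda e^{-\lambda\xi^2/2}\{1+O(B^3m/\sqrt n)\}.$$

Insert this in the definition of $\Gamma$. The factor $e^{(1-\rho-\lambda)\xi^2/2}$ is at most 1, and $|\hat k^+-\hat k^-|\le2$. With $Y\sim N(0,\lambda-1+\rho)$, we obtain

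$$E[Z\Gamma(d+Z)]=\lambda E[k^+(d+Y)-k^-(d+Y)]+O(B^4m/\sqrt n).\tag{23}$$

Since $(1-\eta)k^-\le q$, (17) gives $Ek^-(d+Y)\le(1+o(1))q(d)/(1-\eta)$. Also

$$8(1-2\eta)^2-\frac{2\alpha}{1-\eta}\ge8\eta,\qquad Am/\rho+B^4m\le C\Big(\frac{m^2}{\log^3n}+A^2\log^7n\Big).$$

Combining (19) and (21)–(23) gives, for large $n$,

$$\Delta[g]\ge2\alpha\bar\chi\lambda\sqrt{v_0}\,Ek^+(d+Y)+4\eta\lambda\sqrt{v_0}\,q(d)-CA^2\log^7n.$$

The first term is read as zero when $\bar\chi=0$. In the present case $\sqrt{v_0}\,q(d)\ge cn^{1/2-\eta/8}$, whereas $A^2=n^{1/2-\eta/4}$. The second term therefore exceeds the third for large $n$, and

$$\Delta[g]\ge2\alpha\bar\chi\lambda\sqrt{v_0}\,Ek^+(d+Y)\ge0.\tag{24}$$

The three cases cover all paths, so $S-g$ is never worse than RV once $n$ is large.

#### 7.5.4 Gain at the Target

The target falls in Case 3, with $d=0$ and $\lambda=\bar\chi=1$. Since $\rho B^2\to0$, we have $Ek^+(Y)=B\{k(0)+o(1)\}$. Now use $v_0=2N_0$ and $\log N_0\sim\log n$ in (24):

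$$\mathcal G^{\rm sym}(\theta^0)\ge\frac{2\alpha B\{k(0)+o(1)\}}{\sqrt{v_0}}\ge(1-6\eta)(1-\eta)^{3/2}(1-o(1))\,\frac2\pi\sqrt{\frac{\log N_0}{N_0}}.$$

Letting $\eta\to0$ completes the proof. ∎
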